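# Tight Radius-Margin Bounds on the Risk of Multi-Class SVMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius-margin bound shows that a hard margin support vector machine (SVM) trained on $m$ examples has an expected risk of order at most $K/m$, where $K$ is the squared ratio of the radius to the margin. For two categories, the risk is now known to be $O((K+\ln(1/\delta))/m)$ with probability $1-\delta$, which is optimal. We prove that this fails for multi-class SVMs. With $Q$ categories, their risk is
$$O\left(\frac{K\sqrt{\min\{\ln(1/\delta),\ln Q\}}+\ln(1/\delta)}{m}\right).$$
When $Q$ is unrestricted, this bound is tight up to a constant factor, and the exponent $1/2$ of $\ln Q$ cannot be lowered. Even the classical machine of Weston and Watkins and of Crammer and Singer misses the optimal rate by an unbounded factor.

**Keywords:** M-SVMs, structured SVMs, radius-margin bound, PAC learning, lower bounds.

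## 1 Introduction

Let $K$ denote the squared radius-margin ratio, and let $L=\ln(1/\delta)$. Vapnik's bound on the leave-one-out error [18] gives the bi-class hard margin SVM an expected risk of $O(K/m)$. Whether the optimal rate $(K+L)/m$ also holds with probability $1-\delta$ remained open for decades (see [8] for the history). Hanneke and Kontorovich [9] prove that it does for the machine without bias.

For multi-class SVMs (M-SVMs), bounds in expectation are available as well. Monfrini and Guermeur [14] extend the radius-margin bound by means of a key lemma: each leave-one-out error forces a large Lagrange multiplier, and the margin fixes the sum of the multipliers. Bounds in expectation that do not involve the number $Q$ of categories appear in [20, 15].

The behaviour at high confidence is less well understood. Uniform convergence yields a risk $O((K\ln(Qm)+L)/m)$ [4, 6]. The multi-class perceptron makes at most $K$ mistakes [3], so Littlestone's conversion [12] achieves $O((K+L)/m)$ for every $Q$. Answering a question of Collins, Daniely and Shalev-Shwartz [6] showed that *some* empirical risk minimizers lose a factor $\ln Q$. This leaves open the case of the minimizer of smallest norm, that is, of the M-SVM itself. In the wider setting of structured prediction, Mustafa et al. [15] ask whether the logarithm of the number of labels is essential in high-probability bounds.

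This paper settles whether hard margin M-SVMs are optimal learners. They are not, and we determine by how much.

- Their risk is $O((K\sqrt{\min\{L,\ln Q\}}+L)/m)$ (Theorem 2).
- In the worst case over all $Q$, its exact order is $(K\sqrt L+L)/m$ (Theorem 3).
- The best factor $\Gamma(Q)$ in a bound of the form $\Gamma(Q)(K+L)/m$ is $(\ln Q)^{1/2-o(1)}$ (Theorem 4).
- For the classical machine of [19, 5], this factor is at least of order $(\ln Q)^{1/3}$ (Theorem 5).

The dependence on $Q$ can therefore be removed, but only by letting the confidence multiply the radius-margin ratio. Both directions rest on the Kuhn-Tucker conditions, which are also used in [14]. The upper bound combines them with the entropy method of [9]. The lower bounds use them in reverse, by prescribing the multipliers and building the data around them.

Section 2 defines the machines, and Section 3 proves the upper bound. Section 4 constructs machines with prescribed solutions, from which Section 5 derives the lower bounds. Section 6 lists the questions that remain.

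## 2 Multi-Class SVMs

### 2.1 The learning problem

Let $P$ be a probability measure on $\mathcal X\times\{1,\dots,Q\}$, with $Q\ge2$, and let $((X_i,Y_i))_{1\le i\le m}$ be an i.i.d. sample from $P$. A *machine* assigns to each example $(x,y)$, measurably, $Q-1$ *constraint vectors* $z_l(x,y)$, $l\neq y$, in a separable Hilbert space. The risk of a vector $w$ is
$$R(w)=P\Big(\min_{l\ne Y}\langle w,z_l(X,Y)\rangle\le0\Big).$$

### 2.2 Training algorithm

**Problem 1 (Hard margin M-SVM).**
$$\min_w\ \tfrac12\|w\|^2\quad\text{s.t.}\quad\langle w,z_l(X_i,Y_i)\rangle\ge1\qquad(1\le i\le m,\ l\ne Y_i).$$

We write $w_m$ for its solution. There are no unpenalized biases. Three cases are of interest.

- The *structured SVM* [17] has $z_l(x,y)=\Psi(x,y)-\Psi(x,l)$ for a joint feature map $\Psi$. Here $R$ is the probability of error, ties included.
- The *classical M-SVM* is the hard margin version of both [19] and [5]. It is the special case $w=(w_l)_{l\le Q}$, $\|w\|^2=\sum_l\|w_l\|^2$, $\langle w,z_l(x,y)\rangle=\langle w_y-w_l,\Phi(x)\rangle$.
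- The machine of Lee, Lin and Wahba [11] has $\sum_lw_l=0$ and $\langle w,z_l(x,y)\rangle=-(Q-1)\langle w_l,\Phi(x)\rangle$. Here $R$ bounds the probability of error from above.

Any assignment of at least one and at most $Q-1$ constraint vectors to each $x$ is realized by a structured SVM. Repeat vectors if necessary, give every $x$ the label $1$, and put $\Psi(x,1)=0$ and $\Psi(x,l)=-z_l$.

### 2.3 Radius, margin and multipliers

**Definition 1.** The empirical squared radius-margin ratio is $K_m=\|w_m\|^2\max_{i,l}\|z_l(X_i,Y_i)\|^2$, with $K_m=\infty$ if Problem 1 is infeasible. The measure $P$ is *$K$-separable* if there are $w^*$ and $D$ with $D^2\|w^*\|^2\le K$ such that, almost surely, all constraint vectors satisfy $\|z\|\le D$ and $\langle w^*,z\rangle\ge1$.

If $P$ is $K$-separable, then $K_m\le K$ almost surely. A constraint is *active* at $w$ if $\langle w,z\rangle=1$.

**Proposition 1.** *Let $w^0$ be the point of smallest norm satisfying finitely many constraints $\langle w,z\rangle\ge1$.*

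1. *We have $w^0=\sum_z\alpha_zz$, where the $\alpha_z\ge0$ are supported on the active constraints and $\sum_z\alpha_z=\|w^0\|^2$.*
2. *If $\tilde w$ is feasible and $v$ is a nonnegative combination of constraint vectors active at $\tilde w$, then $\|w^0-\tilde w\|\le\|\tilde w-v\|$.*

**Proof.** The representation in the first part is given by the Kuhn-Tucker conditions. Its inner product with $w^0$ gives the sum of the multipliers. For the second part, $\langle w^0,\tilde w-w^0\rangle\ge0$ and $\langle v,\tilde w-w^0\rangle\le0$. Hence $\|\tilde w-w^0\|^2\le\langle\tilde w-v,\tilde w-w^0\rangle$. ∎

## 3 Multi-Class Radius-Margin Bound on the Risk

High-probability bounds are obtained by leaving out $k$ examples at a time. Fix finitely many examples, with constraint vectors $z_{il}$. For a set $T$ of indices, let $w_T$ be the solution of Problem 1 on the examples $i\notin T$.

**Definition 2.** The set $T$ is *$K$-admissible* if

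- $w_T$ exists and $\|w_T\|^2\le K$;
- $\|z_{il}\|\le1$ for all $i\notin T$ and all $l$;
- $\min_l\langle w_T,z_{il}\rangle\le0$ for all $i\in T$.

### 3.1 Bi-class bound

**Theorem 1 (Hanneke and Kontorovich [9]).** *Let $Q=2$. For constraint vectors in the unit ball, there are at most $e^{8K+2k}$ $K$-admissible sets of size $k$. Moreover, $R(w_m)\le648(K_m+\ln(1/\delta))/m$ whenever $w_m$ exists, except on an event of probability at most $\delta$.*

The proof uses the fact that the constraint carrying the multiplier of an example is the one violated when that example is deleted. For $Q>2$ the two constraints may differ. Lemma 1 and the pattern of the induction in Lemma 2 are adapted from [9]. The new ingredient is a potential $\varphi_1$ that does not need the two constraints to coincide.

### 3.2 Multi-class key lemma for deletion sets

**Lemma 1.** *Let $T$ be uniform on a family $\mathcal T$ of at least two $K$-admissible sets of the same size. Put $\bar w=\mathbb Ew_T$ and $V=\mathbb E\|w_T-\bar w\|^2$. Then $1/4\le V\le K$, and there is an index $i$ with $p=\mathbb P(i\in T)\in(0,1)$ and*
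$$\big\|\mathbb E[w_T\mid i\notin T]-\bar w\big\|\ge V/K.$$

**Proof.** If $T\ne T'$, choose $i\in T\setminus T'$. One of its constraint vectors has score at most $0$ under $w_T$ and at least $1$ under $w_{T'}$, so $\|w_T-w_{T'}\|\ge1$. With $T'$ an independent copy of $T$, this gives $V=\frac12\mathbb E\|w_T-w_{T'}\|^2\ge1/4$. Also $V\le\mathbb E\|w_T\|^2\le K$.

Let $\bar\alpha_{il}$ be the expected multiplier of $z_{il}$, the multiplier being $0$ when $i\in T$. By Proposition 1,
$$V=\mathbb E\|w_T\|^2-\|\bar w\|^2=\sum_{i,l}\bar\alpha_{il}\big(1-\langle\bar w,z_{il}\rangle\big),\qquad\sum_{i,l}\bar\alpha_{il}\le K.$$
Some pair with $\bar\alpha_{il}>0$ therefore satisfies $\langle\bar w,z_{il}\rangle\le1-V/K$. For this pair, $p<1$, $\|z_{il}\|\le1$ and $\langle\mathbb E[w_T\mid i\notin T],z_{il}\rangle\ge1$. The inequality follows, and it excludes $p=0$. ∎

**Lemma 2.** *The number of $K$-admissible sets of size $k\ge1$ is at most*
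$$\min\Big\{\big(e^3\max\{1,K/\sqrt k\}\big)^k,\ \exp\big(2k+8K\sqrt{\ln Q}\big)\Big\}.$$

**Proof.** For parameters $a\ge2$ and $V_0>0$, define
$$\varphi_1(v)=\int_0^v\frac{6K^2e^{-2a}}{\max\{s,V_0\}^2}\,ds,\qquad\varphi_2(v)=\int_0^{\min\{v,V_0\}}\Big(1+2\ln\frac{QK}s\Big)ds.$$
We use two settings:

- (I) $V_0=1/4$, $e^a=e^2\max\{1,K/\sqrt k\}$ and $\varphi=\varphi_1$;
- (II) $V_0=K/\sqrt{\ln Q}$, $a=2$ and $\varphi=\varphi_1+\varphi_2$.

In both, $\varphi$ is nonnegative, nondecreasing and concave. Let $\varphi'$ be its right derivative. For a nonempty family $\mathcal T$ of admissible $k$-sets, put $\kappa=k-|\bigcap_{T\in\mathcal T}T|$. We prove by induction on $|\mathcal T|$ that
$$\ln|\mathcal T|\le a\kappa+\varphi(V).\tag{1}$$

This is clear for a singleton. Otherwise, take $i$ and $p$ from Lemma 1. Split $\mathcal T$ according to a function $\sigma(T)$, chosen below, that determines whether $i\in T$. Let $H(\sigma)$ be its entropy, and put $\Delta=\mathbb E\|\mathbb E[w_T\mid\sigma]-\bar w\|^2$. Since $\sigma$ refines the indicator of $\{i\in T\}$,
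$$\Delta\ge\frac{1-p}p\,\big\|\mathbb E[w_T\mid i\notin T]-\bar w\big\|^2\ge\frac{(1-p)V^2}{pK^2}.\tag{2}$$
On average over the parts, the variance is $V-\Delta$, and $\kappa$ decreases by at least $p$. The chain rule for entropy, the induction hypothesis and concavity give
$$\ln|\mathcal T|\le H(\sigma)+a(\kappa-p)+\varphi(V)-\varphi'(V)\Delta.$$
It remains to ensure that $H(\sigma)-ap\le\varphi'(V)\Delta$.

*Case 1: $p\ge e^{1-a}$.* Let $\sigma$ be the indicator of $\{i\in T\}$. Then $H(\sigma)\le p\ln(e/p)\le ap$.

*Case 2: $p<e^{1-a}$ and $V\ge V_0$.* Take the same $\sigma$. Since $p<1/2$, inequality (2) gives
$$H(\sigma)-ap\le p\ln\frac{e^{1-a}}p\le e^{-a}\le e^{-a}\,\frac{2pK^2\Delta}{V^2}\le\varphi_1'(V)\Delta.$$

*Case 3: $p<e^{1-a}$ and $V<V_0$.* By Lemma 1, we are in setting (II). Put $\sigma=0$ if $i\notin T$. Otherwise, let $\sigma$ be the first $l$ with $\langle w_T,z_{il}\rangle\le0$. The conditional means of $w_T$ given $\sigma=0$ and given $\sigma=l$ are at distance at least $1$. Hence $\Delta\ge p(1-p)\ge p/2$. Using $H(\sigma)\le p\ln(eQ/p)$, the inequality $\ln s\le s^2/2$ and (2), we get
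$$H(\sigma)-2p\le p\ln\frac{QK}V+p\ln\frac V{pK}\le2\Delta\ln\frac{QK}V+\frac{V^2}{2pK^2}\le\varphi_2'(V)\Delta.$$

This proves (1). Now $\varphi_1\le12K^2e^{-2a}/V_0$. In setting (I) this is at most $k$, which gives the first bound. In setting (II), $\varphi_1\le K\sqrt{\ln Q}$ and $\varphi_2\le V_0(3+2\ln Q+\ln\ln Q)\le7K\sqrt{\ln Q}$, which gives the second. ∎

### 3.3 Multi-class bound

**Theorem 2 (Multi-class radius-margin bound on the risk).** *For every machine, every $P$, and all $m\ge1$, $K>0$ and $\delta\in(0,1/e]$, with $L=\ln(1/\delta)$,*
$$\mathbb P\Big(K_m\le K\ \text{ and }\ R(w_m)>\frac{900}m\big(K\sqrt{\min\{L,\ln Q\}}+L\big)\Big)\le\delta.$$

**Proof.** Draw $m+k$ examples. Call a set $T$ of $k$ indices *bad* if the machine trained outside $T$ has squared radius-margin ratio at most $K$ and errs on every example of $T$.

As $T$ varies, the largest norm of a retained constraint vector takes at most $k+1\le2^k$ values. For each value, the corresponding bad sets become $K$-admissible after a common rescaling. If $\Theta^k$ denotes the bound of Lemma 2, there are thus at most $(2\Theta)^k$ bad sets. By exchangeability,
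$$\mathbb E\big[R(w_m)^k\mathbf 1_{K_m\le K}\big]=\mathbb P\big(\{m+1,\dots,m+k\}\text{ is bad}\big)\le\frac{(2\Theta)^k}{\binom{m+k}k}\le\Big(\frac{2k\Theta}m\Big)^k.$$
By Markov's inequality, the event $\{K_m\le K,\ R(w_m)>2ek\Theta/m\}$ has probability at most $e^{-k}$.

If $L\le\ln Q$, take $k=\lceil L\rceil$, so that $k\Theta\le2e^3(L+K\sqrt L)$. Otherwise take $k=\lceil L+8K\sqrt{\ln Q}\rceil$, so that $\Theta\le e^3$ and $k\le8(L+K\sqrt{\ln Q})$. Since $16e^4<900$, the result follows. ∎

**Remark 1.** The change of kernel $\kappa(x_i,x_j)+\delta_{i,j}/(2C)$ used in [14] adds, to the constraint vectors of example $i$, components in a space private to $i$. A machine trained without $i$ has no component in that space. The proof therefore applies to the M-SVM² without biases, with $K_m$ computed from the modified kernel.

## 4 M-SVMs with Prescribed Solutions

### 4.1 Motivation and principle

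The *largest* multiplier of a misclassified example, a quantity that also appears in the key lemma of [14], need not belong to the category responsible for the error. We exploit this by separating the two roles.

Each of $N$ rare examples receives one constraint that merely records its presence, with an amplitude and an average multiplier of order $1/M$. A total of order $N/M$ then suffices to record which rare examples are in the sample. Other constraints, always present, read this record and force a prescribed component $e(S)$ into the solution. The errors come from a third group of constraints, which read $e(S)$ and carry no multiplier.

### 4.2 Construction of the constraints

Let $U$ be a set of $N$ elements, let $16\le r\le N$, and put $M=\sqrt r$ and $B=N/M\ge4$. A *weighted family* is a family $\mathcal S$ of subsets of $U$ together with, for each $S\in\mathcal S$, a vector $a^S\in\mathbb R_+^U$ supported on $S$ and of total mass at most $N/r$. Put
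$$d(S,S')=\sum_{j\in S\setminus S'}a_j^S+\frac{|S'\setminus S|}r.$$

**Proposition 2.** *Let $\mathcal S$ be a weighted family and let $\lambda\in[0,1]$. Let $(e(S))_{S\in\mathcal S}$ be vectors of a Euclidean space $F$, all of the same norm, such that*
$$\|e(S)\|^2\le B,\qquad\|e(S)-e(S')\|^2\le d(S,S')\qquad(S,S'\in\mathcal S).$$
*Let $G=\mathbb R^U\oplus F\oplus\mathbb Ro$ be an orthogonal sum, with $\|o\|^2=\tau^2=1/(16B)$. There are vectors $(z_j)_{j\in U}$, $(z_S)_{S\in\mathcal S}$ and $(w^S)_{S\in\mathcal S}$ in $G$ with the following properties.*

1. *Each $z\in\{o,z_j,z_S\}$ satisfies $\|z\|^2\le2$ and $\langle w^*,z\rangle\ge1$, where $w^*=2o/\tau^2$ and $\|w^*\|^2=64B$.*
2. *The component of $w^S$ in $F$ is $e(S)$, and $\|w^S\|^2\le18B$.*
3. *We have $\langle w^S,o\rangle=\langle w^S,z_S\rangle=1$ and $\langle w^S,z_{S'}\rangle\ge1$ for all $S'\in\mathcal S$. The score $\langle w^S,z_j\rangle$ is $1$ for $j\in S$ and $1-1/M$ otherwise.*
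4. *There are $\alpha_0^S\in[4B,16B]$ and $\alpha_j^S\ge0$ with $\sum_{j\in S}\alpha_j^S\le3B$ such that*
$$w^S+\lambda e(S)=\alpha_0^So+6Bz_S+\sum_{j\in S}\alpha_j^Sz_j.$$

**Proof.** Let $(f_j)$ be the canonical basis of $\mathbb R^U$. Define
$$u^S=\frac{\mathbf 1_U+\mathbf 1_S}M+e(S),\qquad\gamma_S=\frac{\mathbf 1_{U\setminus S}}M-Ma^S+(1+\lambda)e(S),$$
$$w^S=u^S+\frac o{\tau^2},\qquad z_j=f_j+\Big(1-\frac2M\Big)o,\qquad z_S=o+\frac{\gamma_S-\langle\gamma_S,u^S\rangle o}{6B}.$$
We have $\|\gamma_S\|\le\sqrt N/M+B+2\sqrt B\le3B$, and
$$\langle\gamma_S,u^S\rangle=\frac{|U\setminus S|}r-2\sum_ja_j^S+(1+\lambda)\|e(S)\|^2\in[-3B,3B].$$
The coefficient of $o$ thus lies in $[1/2,1]$ for $z_j$ and in $[1/2,3/2]$ for $z_S$. This gives property 1. Property 2 follows from $\|w^S\|^2\le4N/r+B+16B$.

Since the $e(S)$ have equal norms,
$$6B\big(\langle w^{S'},z_S\rangle-1\big)=\langle\gamma_S,u^{S'}-u^S\rangle=d(S,S')-\frac{1+\lambda}2\|e(S)-e(S')\|^2\ge0,$$
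with equality for $S'=S$. The rest of property 3 is immediate.

Finally, put $\alpha_j^S=2/M+Ma_j^S$. Then $\sum_{j\in S}\alpha_j^S\le3B$ and $u^S+\lambda e(S)=\gamma_S+\sum_{j\in S}\alpha_j^Sf_j$. The coefficient of $o$ in $6Bz_S+\sum_{j\in S}\alpha_j^Sz_j$ lies in $[0,12B]$, whereas in $w^S$ it is $16B$. The difference is $\alpha_0^S$. ∎

### 4.3 Robust identification of absent examples

To cause errors, $e(S)$ must designate many examples outside $S$, while varying slowly with $S$. The next lemma shows that this is possible on an event of probability $e^{-O(r)}$, however large $N$ is. Its proof borrows the idea of padded random partitions [2, 13].

**Lemma 3.** *Let $r=2^J$, and consider a random subset of $U$ whose size lies in $[N/8,N/2]$ with probability at least $1/2$. There are a weighted family $\mathcal S$ of probability at least $2^{-15r}$ and sets $A(S)\subset U\setminus S$ with $|A(S)|\ge N/4$ such that, for $S,S'\in\mathcal S$,*
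$$A(S)\ne A(S')\ \Longrightarrow\ d(S,S')\ge1.$$

**Proof.** For $1\le\ell\le J$, put
$$n_\ell=\lfloor N/4^{\ell+1}\rfloor,\qquad r_\ell=r/2^{\ell-1},\qquad\rho_\ell=2^{-\ell-2}.$$
For each $\ell$, draw an infinite list of random subsets of $U$, each containing each element with probability $\rho_\ell$. All these choices are independent.

Fix $S$ with $N/8\le|S|\le N/2$, and put $S_0=S$. At level $\ell$, let $C_\ell$ be the first set $C$ of the $\ell$-th list with $|S_{\ell-1}\setminus C|<n_\ell+r_\ell$, and put $S_\ell=S_{\ell-1}\setminus C_\ell$. The level *succeeds* if $|S_\ell|=n_\ell$. Define
$$A(S)=U\setminus(S_J\cup C_1\cup\dots\cup C_J),\qquad a^S=\frac1r\sum_{\ell=0}^J2^\ell\,\mathbf 1_{S_\ell}.$$
Let $\mathcal S$ consist of the sets $S$ for which every level succeeds and $|A(S)|\ge N/4$. For these, $A(S)$ is disjoint from $S$, and the mass of $a^S$ is at most $N/(2r)+N/(4r)\le N/r$.

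*Probability.* Suppose that the levels before $\ell$ succeed. Then $n=|S_{\ell-1}|$ satisfies $2n_\ell\le n\le8(n_\ell+1)$. Let $\nu$ be the binomial law with parameters $n$ and $1-\rho_\ell$. The law of $|S_\ell|$ is $\nu$ conditioned on $[0,n_\ell+r_\ell)$. The ratio
$$\frac{\nu(t+1)}{\nu(t)}=\frac{n-t}{t+1}\cdot\frac{1-\rho_\ell}{\rho_\ell}$$
is at least $2$ for $t<n_\ell$, and at most $8/\rho_\ell$ for $n_\ell\le t\le n$. Hence
$$\nu\big([0,n_\ell+r_\ell)\big)\le\nu(n_\ell)\Big(1+\sum_{0\le t<r_\ell}(8/\rho_\ell)^t\Big)\le\nu(n_\ell)\,2^{(\ell+5)r_\ell}.$$
Since $\sum_\ell(\ell+5)r_\ell\le14r$, all levels succeed with probability at least $2^{-14r}$.

The selection depends only on the traces of the lists on $S$. Given these traces, each element of $U\setminus S$ lies in $\bigcup_\ell C_\ell$ with probability at most $\sum_\ell\rho_\ell\le1/4$. By Markov's inequality, $|A(S)|\ge|U\setminus S|/2\ge N/4$ with conditional probability at least $1/2$. Averaging over $S$, we can fix lists for which $\mathcal S$ has probability at least $2^{-14r-2}\ge2^{-15r}$.

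*Separation.* Let $S,S'\in\mathcal S$ with $A(S)\ne A(S')$. If they select the same sets at all levels, then $S_J\ne S'_J$. These two sets have the same size, so $S_J\setminus S'$ contains an element, and its weight is at least $2^J/r=1$.

Otherwise, let $\ell$ be the first level at which they select different positions in the list, and let $C$ be the set at the earlier position. One of $|S_{\ell-1}\setminus C|$ and $|S'_{\ell-1}\setminus C|$ equals $n_\ell$, and the other is at least $n_\ell+r_\ell$. So one of the two set differences between $S_{\ell-1}$ and $S'_{\ell-1}$ has at least $r_\ell$ elements.

For $\ell=1$, either alternative gives $d(S,S')\ge1$. For $\ell\ge2$, the sets $S_{\ell-1}$ and $S'_{\ell-1}$ have the same size. Hence $S_{\ell-1}\setminus S'=S_{\ell-1}\setminus S'_{\ell-1}$ has at least $r_\ell$ elements, each of weight at least $1/r_\ell$. ∎

## 5 Lower Bounds on the Risk

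In this section, a *rare* example has probability $1/(3m)$, and the *frequent* examples share the remaining mass equally. The symbol $c_0$ denotes positive absolute constants.

Given $N\ge32$ rare examples, let $S$ be the set of those that occur in the sample. Each occurs with probability in $[1-e^{-1/3},1/3]$, and these events are pairwise negatively correlated. Hence $\operatorname{Var}|S|\le N/4$. By Chebyshev's inequality, $N/8\le|S|\le N/2$ with probability at least $1/2$.

If the examples are fixed and $m\to\infty$, all frequent examples occur with probability tending to $1$. The rare ones occur, in the limit, independently with probability $1-e^{-1/3}$. The same estimate on $|S|$ holds for this *limit law*.

### 5.1 Dependence on the confidence

As in [6], the categories responsible for the errors are indexed by subsets of the domain.

**Theorem 3.** *For all $K\ge10^4$, $L=\ln(1/\delta)\ge384$ and $m\ge1$, there are a structured SVM with finitely many categories and a $K$-separable measure such that*
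$$\mathbb P\Big(R(w_m)\ge c_0\min\Big\{1,\frac{K\sqrt L+L}m\Big\}\Big)>\delta.$$

**Proof.** Suppose first that $L\ge K^2$ or $m<32$. Take two examples with constraint vectors $f_1$ and $f_2-f_1$, where $f_1,f_2$ are orthonormal. Give the second the probability $\eta=\min\{1/2,L/(2m)\}$. This measure is $10$-separable. With probability $(1-\eta)^m>e^{-2\eta m}\ge\delta$, the second example is absent, so that $w_m=f_1$ and $R(w_m)=\eta$. This proves the claim in these cases.

Otherwise, let $r$ be the largest power of two not exceeding $\min\{L/12,\ m,\ (K/1088)^2\}$, and put $N=\min\{m,\lfloor K\sqrt r/1088\rfloor\}$. Then $N\ge r\ge32$. Either $r>m/2$ or $r\ge c_0L$, so $N\ge c_0\min\{m,K\sqrt L\}$.

Take $N$ rare examples, indexed by $U$, and one frequent example. Apply Lemma 3 to the law of $S$. Let $(e_A)$ be orthonormal vectors indexed by the values of $A(\cdot)$, and apply Proposition 2 with $e(S)=e_{A(S)}/2$ and $\lambda=0$. Every example carries the constraint vectors $o$ and $(z_{S'})_{S'\in\mathcal S}$. The rare example $j$ also carries
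$$z_j\qquad\text{and}\qquad o-4e_A\quad(A\ni j).$$
All these vectors have squared norm at most $17$ and score at least $1$ under $w^*$. Since $17\cdot64B\le K$, the measure is $K$-separable.

With probability at least $2^{-15r}>\delta$, the set $S$ belongs to $\mathcal S$. On this event, if $j\in S$ and $A\ni j$, then $A\ne A(S)$, so $\langle w^S,o-4e_A\rangle=1$. Thus $w^S$ is feasible. By property 4 and Proposition 1, $w_m=w^S$.

For every $j\in A(S)$, the constraint vector $o-4e_{A(S)}$ of example $j$ has score $-1$. Therefore $R(w_m)\ge N/(12m)$. Since $L\le K\sqrt L$, the theorem follows. ∎

For $L=K$, the risk of the SVM is thus of order $K^{3/2}/m$ in the worst case, while that of the converted perceptron is $O(K/m)$.

### 5.2 Dependence on the number of categories

To use fewer categories, we let each example read only a small part of $e(S)$. We encode $S$ by sparse parity checks [7], applied recursively to the check bits as in [16]. Nested local views of a codeword are also used in [10].

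**Theorem 4.** *There is an absolute constant $C$ with the following property. For every large $Q$ there are $K$ and a $Q$-category structured SVM such that, for all large $m$, some $K$-separable measure satisfies*
$$\mathbb P\Big(R(w_m)\ge\sqrt{\ln Q}\;e^{-C\sqrt{\ln\ln Q}}\,\frac Km\Big)>e^{-K}.$$

**Proof.** For an integer $J\ge2$, put
$$b=2^J,\qquad M=b^J,\qquad r=M^2,\qquad n=2^{18}Jb^5M^2,\qquad N=nM,$$
so that $B=n$.

*A sparse matrix.* There is an $n\times bn$ matrix $H$ over $\mathbb F_2$ whose columns have weight at most $4$ and whose nonzero kernel vectors have weight greater than $n/(256b)$. To see this, let each column be the sum of four independent uniform basis vectors. If $t$ given columns sum to zero, their $4t$ draws can be matched in equal pairs, which has probability at most $(4t/n)^{2t}$. The union bound gives a failure probability of at most
$$\sum_{1\le t\le n/(256b)}\Big(\frac{ebn}t\Big)^t\Big(\frac{4t}n\Big)^{2t}\le\sum_{t\ge1}\Big(\frac e{16}\Big)^t<1.$$

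*The encoding.* Take the complete $b$-ary tree of depth $J$. Split $\mathbf 1_S$ into $b^J$ words of length $n$, one for each leaf. Each internal node carries the image under $H$ of the concatenated words of its children.

Let $\mathcal S$ consist of the sets of size at most $N/2$ with a given word at the root. We can choose this word so that $\mathcal S$ has limit probability at least $2^{-n-1}$. Put $a^S=\mathbf 1_S/r$.

Let $e(S)$ list the bits of all nodes other than the root, written as $\pm s$ with $s=1/(2bM)$. There are at most $2N$ such bits, so $\|e(S)\|^2\le B$. Changing one element of $S$ changes at most $1+4+\dots+4^{J-1}\le b^2$ bits. Hence
$$\|e(S)-e(S')\|^2\le4s^2b^2|S\triangle S'|=d(S,S').$$
Apply Proposition 2 with $\lambda=0$.

*Local views.* The *view* of $j\in U$ is the set of the $Jbn$ bits carried by the children of the $J$ proper ancestors of the leaf containing $j$. Let $S,S'\in\mathcal S$ with $j\in S'\setminus S$. Their words differ at that leaf and agree at the root. So at some ancestor the words agree while those of the children do not all agree. By the property of $H$, the two views differ in at least $n/(256b)$ bits.

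Let $\pi$ be the projection of $e(S)$ on the view of $j$. Then $\|\pi\|=s\sqrt{Jbn}\ge2$, and
$$\Big\langle\frac\pi{\|\pi\|},e(S)\Big\rangle=\|\pi\|,\qquad\Big\langle\frac\pi{\|\pi\|},e(S)-e(S')\Big\rangle\ge\frac{2s}{\sqrt{Jbn}}\cdot\frac n{256b}=2.$$
The vector $z_\pi=(\|\pi\|-1)o-\pi/\|\pi\|$ therefore has score $-1$ under $w^S$, and score at least $1$ under every $w^{S'}$ with $j\in S'\in\mathcal S$. Moreover, $\|z_\pi\|^2\le2$ and $\langle w^*,z_\pi\rangle\ge1$.

*The machine.* Each of the vectors $o$ and $z_S$ is carried by its own frequent example. The rare example $j$ carries $z_j$ and all the vectors $z_\pi$ obtained from sets $S\in\mathcal S$ with $j\notin S$. This requires at most $2^{Jbn}+2$ categories, and the measure is $K$-separable with $K=128n$.

For large $m$, with probability greater than $e^{-K}$, all frequent examples occur and $S\in\mathcal S$. Then $w_m=w^S$, and every $j\notin S$ is misclassified. Hence $R(w_m)\ge N/(6m)=KM/(768m)$.

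Choose the largest $J$ with $2^{Jbn}+2\le Q$. Then $\ln Q=2^{2J^2+O(J)}$, whereas $M=2^{J^2}$. This gives the stated factor. ∎

### 5.3 The machine of Weston and Watkins and of Crammer and Singer

In the classical M-SVM, all the constraints of an example are built from a single description, so they cannot be chosen freely. We compensate with directions that shift the scores of individual categories. These directions are costly in norm, so we share them among many copies of the construction.

**Theorem 5.** *For every large $Q$ there is $K$ such that, for all large $m$, the classical $Q$-category M-SVM with the linear kernel admits a $K$-separable measure with*
$$\mathbb P\Big(R(w_m)\ge c_0(\ln Q)^{1/3}\,\frac Km\Big)>e^{-K}.$$

**Proof.** Let $M$ be the largest power of two with $2^{5M^3+1}\le Q$, so that $M\ge c_0(\ln Q)^{1/3}$. Put $r=B=M^2$ and $N=M^3$. Apply Lemma 3 to the limit law. Let $\mathcal A$ be the set of values of $A(\cdot)$, and put
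$$q=|\mathcal A|\le2^N,\qquad g=Q-q\ge2^{5N}.$$
Apply Proposition 2 with $e(S)=e_{A(S)}/2$, as in Theorem 3, but with $\lambda=1/4$. All constants hidden in $O(\cdot)$ below are absolute.

*The examples.* The categories are the indices $c\in\{1,\dots,g\}$ and the sets $A\in\mathcal A$. The description space is the orthogonal sum of $g$ copies of $G\oplus\mathbb R\xi$, where $\|\xi\|=1$, and of a shared space. The shared space has an orthogonal basis $(p_A)_{A\in\mathcal A}$ with $\|p_A\|^2=\varepsilon^2=q/g$. Put
$$p=\sum_Ap_A,\qquad\zeta=8\xi+o,\qquad v_A=2(o-e_A-\xi),$$
$$\beta=\frac{3+\tau^2}4,\qquad t_S=-\frac2{3B}\sum_{j\in S}\alpha_j^S\in[-2,0].$$
Note that $\|p\|=q/\sqrt g$.

Each $p_A$ is a frequent example with label $A$. For each $c$, the following examples have label $c$, with their unshared parts in the $c$-th copy:

- (a) $o-5p$, frequent;
- (b) $z_S+t_S\zeta-5p$ for $S\in\mathcal S$, frequent;
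- (c) $v_A+\beta p_A$ for $A\in\mathcal A$, frequent;
- (d) $z_j+4\zeta-5\sum_{A\not\ni j}p_A$ for $j\in U$, rare.

All descriptions have norm at most $35$. Take $w_c=2o/\tau^2-\xi/4$ in the $c$-th copy and $w_A=p_A/\varepsilon^2$. Since $\langle w_c,\zeta\rangle=0$ and $\langle w_c,v_A\rangle=9/2$, these weights satisfy all the constraints. Their total squared norm is at most $65gB$. The measure is therefore $K$-separable with $K=2\cdot10^5gB$.

Let $S_c$ be the set of rare examples of copy $c$ that occur. Consider the event that all frequent examples occur and every $S_c$ lies in $\mathcal S$. Its limit probability is at least $2^{-15rg}>e^{-K}$. We work on this event and write $A_c=A(S_c)$.

*A feasible point.* With superscript $(c)$ denoting the $c$-th copy, define
$$\tilde w_c=(w^{S_c}-\xi/8)^{(c)},\qquad\tilde w_A=\frac{p_A}{\varepsilon^2}-\frac1{16}\sum_{c:\,A_c=A}v_A^{(c)}.$$
On the example $p_A$, category $A$ has score $1$ and all others have score $0$. On the examples of copy $c$, every category $c'\ne c$ has score $0$. Within that copy, for $z\in\{o,z_j,z_S\}$,
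$$\langle\tilde w_c,\zeta\rangle=0,\qquad\langle\tilde w_{A_c},\zeta\rangle=1-\tau^2/8,\qquad|\langle\tilde w_{A_c},z\rangle|\le1/4.$$

Consider the examples (a), (b), and (d) with $j\in S_c$. On these, category $c$ has score $\langle w^{S_c},z\rangle\ge1$. Every category $A$ has a nonpositive score, because $S_c\cap A_c=\emptyset$.

On (c) with $A=A_c$, category $c$ has score $5/4$, category $A_c$ has score $1/4$, and the others have score $0$. On (c) with $A\ne A_c$, category $c$ has score $9/4$ and the others have score at most $1$. Hence $\tilde w$ is feasible.

On (d) with $j\in A_c$, category $c$ has score less than $1$ and category $A_c$ has score greater than $3$. So $\tilde w$ misclassifies these examples with a gap greater than $2$.

*Multipliers.* For each $c$, give the following weights to examples of copy $c$:

- $\alpha_0^{S_c}-1/8$ to (a);
- $6B$ to (b) with $S=S_c$;
- $\alpha_j^{S_c}$ to (d), for $j\in S_c$.

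Split each weight equally among the $g-1$ constraints opposing $c$ to the categories $c'\ne c$. These constraints are active. By property 4 and the choice of $t_S$, the weighted sum of these descriptions is
$$F_c=\big(w^{S_c}+(e_{A_c}-o)/8\big)^{(c)}+\theta_c,$$
where $\theta_c$ lies in the shared space and $\|\theta_c\|\le125Bq/\sqrt g$.

Next, give the weight $1/16$ to the active constraint opposing $c$ to $A_c$ on example (c) with $A=A_c$. Finally, give the weight
$$\mu_A=\varepsilon^{-2}+\frac\beta{16}\,|\{c:A_c=A\}|\le2g$$
to the example $p_A$, split equally among the $g$ active constraints opposing $A$ to the categories $c$.

In the resulting combination of constraint vectors, the component of category $A$ is exactly $\tilde w_A$. The component of category $c$ is
$$\tilde w_c+\theta_c+\frac\beta{16}p_{A_c}-\frac1{g-1}\sum_{c'\ne c}F_{c'}-\frac1g\sum_A\mu_Ap_A.$$
The unshared parts of the $F_{c'}$ are mutually orthogonal and have norm $O(\sqrt B)$. Each of the last four terms thus has norm $O(Bq/\sqrt g)$. Summing the squares over $c$, Proposition 1 gives
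$$\|w_m-\tilde w\|=O(Bq).$$

*The errors.* For all but $O(B^2q^2)$ values of $c$, the components of $w_m-\tilde w$ in the $c$-th copy have total norm at most $1/100$. For large $Q$, this covers at least $g/2$ values of $c$. For such a $c$ and $j\in A_c$, replacing $\tilde w$ with $w_m$ changes the gap on example (d) by at most
$$\frac{35\sqrt2}{100}+O\Big(\frac{Bq^2}{\sqrt g}\Big)<2,$$
since $q^2/\sqrt g\le2^{-N/2}$. These examples remain misclassified. Therefore
$$R(w_m)\ge\frac g2\cdot\frac N4\cdot\frac1{3m}=\frac{gBM}{24m}\ge c_0(\ln Q)^{1/3}\,\frac Km.$$
∎

## 6 Conclusions and Future Work

The optimality of the hard margin SVM does not extend from two categories to arbitrarily many. Uniformly in $Q$, the risk of an M-SVM at confidence $1-\delta$ has exact worst-case order $(K\sqrt{\ln(1/\delta)}+\ln(1/\delta))/m$, truncated at $1$. A bound that is additive in $K$ and $\ln(1/\delta)$ costs a factor $(\ln Q)^{1/2-o(1)}$.

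Three questions remain. For the classical M-SVM, we only locate this factor between $(\ln Q)^{1/3}$ and $(\ln Q)^{1/2}$. We have not determined the joint dependence on $K$, $\delta$ and $Q$ in every intermediate regime. Machines with unpenalized biases are not covered.
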